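# On Learning Equilibria with Cheap Steps: A Topological Degree Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Nash equilibria are hard to compute, but a learning dynamic may take as many steps as it likes. Biggar, Papadimitriou and Piliouras conjectured that a dynamic which always converges to equilibrium must nevertheless have intractable individual steps. Their result for dynamics with a Lyapunov function needs that function to be efficiently computable. We remove this requirement and prove the oracle version of the conjecture for stable dynamics in smooth games. Suppose that a dynamic rests only at equilibria and always has an asymptotically stable point. Then finding its rough direction at one point of residual $\epsilon$ takes $(c/\epsilon)^{n-1}$ queries in the worst case. This holds for strongly concave two-player games with $n$ variables per player and at most two equilibria. In contrast, if $\epsilon$-approximate equilibria are acceptable limits, a globally convergent dynamic with a Lyapunov function needs only $\mathrm{poly}(n,\log(1/\epsilon))$ queries per step.

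## 1 Introduction

We study memoryless learning in smooth games. At a strategy profile $x$, a learning rule queries the payoffs and chooses a direction $V(x)$. The profile then evolves by
$$\dot x=V(x)\qquad\text{or}\qquad x_{k+1}=x_k+V(x_k).$$
Gradient play, extragradient and their second-order corrections have this form. Their steps are cheap, but they can cycle. Moving straight toward an equilibrium converges, but its first step already solves the game. The question is whether a rule can have both cheap steps and reliable convergence.

Hardness of computing equilibria does not answer this question, because convergence may take exponentially long. Milionis et al. (2023) found a topological obstruction in a game with a circle of equilibria. For nondegenerate games, whose equilibria are isolated, they conjectured that a computational obstruction takes its place. Biggar et al. (2026) developed this into the *Impossibility Conjecture*: a convergent dynamic with polynomial-time steps implies P = PPAD. For dynamics with a Lyapunov function, they derived PPAD = CLS provided that the Lyapunov function is also tractable. They further gave evidence that reductions which call the dynamic as a subroutine cannot settle the conjecture.

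We give a lower bound that assumes nothing about the complexity of a Lyapunov function and never follows a trajectory. The topological index of a dynamic is a sum of many terms, each involving few evaluations of $V$. If evaluations are cheap, the index is a low-degree polynomial in the bits describing the game. Stability forces this polynomial to have high degree. Our results are as follows.

- Any rule that rests only at equilibria and has a stable point needs $(c/\epsilon)^{n-1}$ queries for some step at residual at least $\epsilon$. The bound is unconditional, covers discrete and continuous time, and allows derivatives of every order.
- If the rule may inspect a program for the game, polynomial-time steps imply a collapse of counting classes.
- For convergence to $\epsilon$-approximate equilibria, $\mathrm{poly}(n,\log(1/\epsilon))$ queries per step suffice, even with a Lyapunov function.

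The lower bounds concern smooth games with continuous actions, whose equilibria are isolated but may be degenerate. They do not prove the implication P = PPAD for explicitly listed finite games.

## 2 Preliminaries

### 2.1 Smooth games and learning rules

Players control disjoint blocks of coordinates of $X=[-3,3]^d$. The field $F$ of a game lists the gradient of each player's utility in that player's own block. Every smooth vector field arises in this way from a game with one player per coordinate.

**Assumption 1.** $F$ is $C^\infty$ and $1$-Lipschitz in the Euclidean norm.

Let $\Pi$ be projection onto $X$. The *residual* is $R_F(x)=\|\Pi(x+F(x))-x\|$, and its zeros are the *equilibria*. When each utility is concave in its owner's block, these are exactly the Nash equilibria.

A *rule* assigns to each game a continuous field $V_F:X\to\mathbb R^d$. In discrete time we require $x+V_F(x)\in X$. In continuous time we require unique forward solutions that remain in $X$. The zeros of $V_F$ are its *rest points*.

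**Definition 1.** On a given game, a rule is

- *exact* if every rest point is an equilibrium;
- *stable* if at least one rest point is asymptotically stable;
- *uniformly convergent* if every orbit converges to an equilibrium, and some continuous function $L$ strictly decreases from every non-equilibrium point.

The last notion is condition (B) of Biggar et al. (2026).

**Proposition 1.** *On a game with finitely many equilibria, a uniformly convergent rule is exact and stable.*

*Proof.* A rest point is its own limit, so it is an equilibrium. Non-equilibria are dense, so $L$ is nonincreasing along all orbits. Every minimizer of $L$ is an equilibrium. The orbit of a minimizer therefore converges to a rest point $e$ that is an isolated minimizer, and hence Lyapunov stable. Orbits that stay near $e$ can converge only to $e$. ∎

Such games present no topological obstruction. For any equilibrium $e$, the flow $\dot x=R_F(x)(e-x)$ is uniformly convergent with $L(x)=\|x-e\|$.

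### 2.2 The cost of a step

A *query* names any real point and returns the germ of $F$ there, which includes all derivatives. A *name* of $x$ is a sequence of rational points with $\|x^{(j)}-x\|\le2^{-j}$. As in computable analysis, an algorithm receives the state through a name.

**Definition 2.** A rule has *cost at most $q$ at level $\epsilon$* if a deterministic procedure, its *evaluator*, does the following. Given oracle access to a game and any name of a point $x$ with $R_F(x)\ge\epsilon$, it reads finitely many terms of the name, makes at most $q$ queries, and outputs a vector $\hat v$ with
$$\langle\hat v,V_F(x)\rangle>0.$$

Computation and precision are free, and queries may be far from $x$. We impose no bound on the Lipschitz constant of $V_F$.

### 2.3 The index of a rest point

If a continuous field $V$ has no zero on the boundary of a box $Q$, let $\operatorname{ind}(V,Q)$ be the Brouwer degree of $-V$ on $Q$ at $0$. The index of an isolated zero is the index of a small box around it. We use additivity, homotopy invariance, and the following classical facts (Krasnosel'skii and Zabreiko, 1984; Hirsch, 1976).

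**Proposition 2.**

1. *If $V$ is nonzero and lies in the tangent cone of $X$ at every point of $\partial X$, then $\operatorname{ind}(V,X)=1$.*
2. *An asymptotically stable interior rest point has index $1$, in discrete or continuous time.*
3. *(Hopf) An isolated zero of index $0$ of a smooth field can be removed by a smooth change inside any ball around it, without creating new zeros.*

## 3 Equilibria That Can Vanish

In this section we describe the hard games. Work in $[-3,3]^n$ with $n\ge2$, and set
$$a=-e_1,\qquad b=e_1,\qquad A=a+[-1,1]^n.$$
Begin with a field that points toward $b$, slowed so that it also vanishes at $a$. The indices of $a$ and $b$ are $0$ and $1$. Join the two points by many disjoint thin channels. Twisting the field inside one channel transfers a unit of index between $a$ and $b$, and creates no new zero. We let one bit control each channel.

**Lemma 1.** *There is an absolute constant $c_0\in(0,1)$ such that, for $0<\epsilon\le c_0$, there are an even $N\ge(c_0/\epsilon)^{n-1}$ and smooth $\frac12$-Lipschitz fields $F_s$, $s\in\{0,1\}^N$, with these properties.*

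1. *The equilibria are exactly $a$ and $b$. Both $F_s$ and $DF_s$ vanish there.*
2. *$\|F_s\|\ge9\epsilon$ on $\partial A$.*
3. *Every point other than $a,b$ has a neighborhood on which $F_s$ depends on at most one bit of $s$.*
4. *The index of $a$ is $|s|-N/2$, and that of $b$ is $1-|s|+N/2$, where $|s|$ is the Hamming weight.*

On two adjacent Hamming layers, one of the equilibria has index zero. It can then disappear without any change visible from a distance.

**Lemma 2.** *Let $F$ satisfy Assumption 1, and let $e$ be an isolated interior zero of index $0$ with $DF(e)=0$. For every neighborhood $U$ of $e$, some $F'$ satisfying Assumption 1 equals $F$ outside $U$ and has the same zeros except $e$.*

Both lemmas are proved in Appendix A. To obtain strongly concave games, associate with $F$ the two-player imitation game
$$u_1(x,y)=-\tfrac16\|x-y\|^2,\qquad u_2(x,y)=-\tfrac16\|y-x-F(x)\|^2,\qquad x,y\in[-3,3]^n. \tag{1}$$
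Its field $\Gamma=\frac13(y-x,\ x+F(x)-y)$ satisfies Assumption 1. The best responses are $x=y$ and $y=\Pi(x+F(x))$. Its Nash equilibria are therefore the pairs $(e,e)$ with $e$ an equilibrium of $F$.

## 4 The Index Is a Polynomial

Our main result says that every cheap rule fails to be exact or fails to be stable.

**Theorem 1 (Stability is expensive).** *There is an absolute constant $c>0$ such that the following holds for $n\ge2$ and $0<\epsilon\le c$. Suppose a rule is exact and stable on all games on $[-3,3]^n$ with at most two equilibria. Then its cost at level $\epsilon$ on these games is at least*
$$(c/\epsilon)^{n-1}.$$
*The same bound holds for rules defined only on the strongly concave games (1) with at most two Nash equilibria, even if queries return the germs of both utilities. In particular, both bounds apply to uniformly convergent rules.*

The proof studies the function
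$$v(s)=\operatorname{ind}(V_{F_s},A).$$
A rule need not preserve the index of the game, but it obeys three constraints. One of $a,b$ is stable and the two indices sum to one, so $v(s)\in\{0,1\}$. When $|s|=N/2$, the evaluator cannot tell whether $a$ has been removed, so exactness gives $v(s)=0$. When $|s|=N/2+1$, the same reasoning for $b$ gives $v(s)=1$. These constraints force large degree.

**Proposition 3 (Paturi, 1992; Nayak and Wu, 1999).** *There is an absolute constant $c_1>0$ with the following property. Let $N\ge2$ be even, and let a real polynomial take values in $[0,1]$ on $\{0,1\}^N$. If it equals $0$ at every point of weight $N/2$ and $1$ at every point of weight $N/2+1$, then its degree is at least $c_1N$.*

On the other hand, $v(s)$ is a sum of signed solid angles over a fine triangulation of $\partial A$. Each angle depends on $n$ evaluations, and so on $nq$ adaptively chosen bits. Hence $v$ has degree at most $nq$, however fine the triangulation is. Appendix B gives the full proof.

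**Remark 1 (One step costs as much as solving the game).** For fixed $n$, a point of residual at most $\epsilon$ can be found from scratch with $O(\epsilon^{-(n-1)})$ queries (Chen and Deng, 2008). Theorem 1 charges this much for a single step. For a small constant $\epsilon$, the cost is exponential in $n$.

### 4.1 Games given by programs

The argument also applies when the rule can read the game's code. A *$p$-program* outputs $F(x)$ to accuracy $2^{-k}$ at any rational $x$, within $p(\ell)$ steps. Here $\ell$ is $k$ plus the lengths of the program and of $x$.

Recall that GapP is the class of exponentially long sums of polynomial-time computable integers. SPP is the class of languages whose indicator function lies in GapP.

**Theorem 2.** *There is a polynomial $p$ with the following property. Suppose a rule on $p$-programs for planar fields is exact and stable whenever there are at most two equilibria. Suppose its evaluator, given the program and $\epsilon$, runs in time polynomial in the program length and $\log(1/\epsilon)$. Then $\mathrm{NP}\subseteq\mathrm{RP}^{\mathrm{SPP}}$, and consequently $\mathrm{PP}^{\mathrm{NP}}=\mathrm{PP}$.*

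This collapse fails relative to an oracle (Beigel, 1994), although the evidence against it is weaker than the evidence against P = PPAD.

### 4.2 Approximate equilibria

Theorem 1 does not follow from the difficulty of finding approximate equilibria. Those can be learned with cheap steps.

**Theorem 3.** *For $d\ge4$ and $0<\epsilon<1$, there is a continuous-time rule of cost $\mathrm{poly}(d,\log(1/\epsilon))$ at level $\epsilon$ with the following properties on every game.*

1. *$V_F$ is Lipschitz and has finitely many rest points, all of residual less than $\epsilon$.*
2. *Every orbit converges to a rest point.*
3. *Some continuous function strictly decreases along every nonconstant orbit.*

The construction draws the paths of an acyclic End-of-Line graph as curves $y=r(t)$. Close to a curve it moves by
$$\dot y=r'(t)\,\dot t-(y-r(t)).$$
The first term is the Follow-the-Ridge correction of Wang et al. (2020). It makes the deviation $y-r(t)$ contract whichever way $t$ moves, so the analysis reduces to a plane. Convergence may take exponentially long. Appendix D contains the construction.

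## 5 Related Work

Hart and Mas-Colell (2003) rule out convergence for uncoupled dynamics. Letcher (2021) and Hsieh et al. (2021) exhibit nonconvergence for broad classes of gradient methods. Demichelis and Ritzberger (2003) use indices to restrict stability for dynamics that are aligned with payoffs. In their setting, alignment determines the index. Our rules may move in any direction, and the restriction comes from their query cost.

The closest works are Milionis et al. (2023) and Biggar et al. (2026). The exact impossibility theorem of the former uses a continuum of equilibria. The latter treat finite games under complexity assumptions, and cover two specific families of dynamics as well as those with a tractable Lyapunov function. Their barrier concerns polynomial-time reductions, whereas our proof sums over all the evaluations on a grid. On the positive side, Wang (2026, Theorem 8.1) gives a pointwise convergent dynamic for every explicit finite rational game, with polynomial-time evaluation at exactly given rational states. Pointwise convergence does not imply stability. To our knowledge, Theorem 1 is the first unconditional lower bound on the step cost of general stable dynamics.

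Query bounds for finding fixed points are due to Hirsch et al. (1989) and Chen and Deng (2008). The former also introduced the embedding of paths in tubes that Theorem 3 adapts. Converting decision trees into polynomials is standard, and Beame et al. (1998) used it to separate total search problems. Daskalakis et al. (2023) give a convergent path-following method for min-max problems from a prescribed initial point. The cycle elimination in Appendix D comes from *The True Complexity of Gradient Descent* (2027).

## 6 Conclusion

In smooth games, a memoryless rule cannot be exact, stable and cheap to evaluate at once, even when there are at most two equilibria. Allowing approximate limits restores cheap steps together with global convergence. Our lower bound leaves open the oracle cost of exact convergence without stability, and the cost on nondegenerate games whose conditioning is unknown.

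## References

- P. Beame, S. Cook, J. Edmonds, R. Impagliazzo, T. Pitassi. The relative complexity of NP search problems. *JCSS*, 1998.
- R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 1994.
- O. Biggar, C. Papadimitriou, G. Piliouras. On the complexity of learning Nash equilibria. arXiv:2602.16016, 2026.
- X. Chen, X. Deng. Matching algorithmic bounds for finding a Brouwer fixed point. *JACM*, 2008.
- C. Conley. *Isolated Invariant Sets and the Morse Index*. AMS, 1978.
- C. Daskalakis, N. Golowich, S. Skoulakis, M. Zampetakis. STay-ON-the-Ridge: Guaranteed convergence to local minimax equilibrium in nonconvex-nonconcave games. *COLT*, 2023.
- S. Demichelis, K. Ritzberger. From evolutionary to strategic stability. *J. Economic Theory*, 2003.
- K. Etessami, M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM J. Computing*, 2010.
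- S. Fenner, L. Fortnow, S. Kurtz. Gap-definable counting classes. *JCSS*, 1994.
- S. Hart, A. Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. *American Economic Review*, 2003.
- M. D. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.
- M. W. Hirsch. *Differential Topology*. Springer, 1976.
- Y.-P. Hsieh, P. Mertikopoulos, V. Cevher. The limits of min-max optimization algorithms. *ICML*, 2021.
- J. Köbler, U. Schöning, S. Toda, J. Torán. Turing machines with few accepting computations and low sets for PP. *JCSS*, 1992.
- M. Krasnosel'skii, P. Zabreiko. *Geometrical Methods of Nonlinear Analysis*. Springer, 1984.
- A. Letcher. On the impossibility of global convergence in multi-loss optimization. *ICLR*, 2021.
- J. Milionis, C. Papadimitriou, G. Piliouras, K. Spendlove. An impossibility theorem in game dynamics. *PNAS*, 2023. Preprint arXiv:2203.14129.
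- A. Nayak, F. Wu. The quantum query complexity of approximating the median and related statistics. *STOC*, 1999.
- C. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. *JCSS*, 1994.
- R. Paturi. On the degree of polynomials that approximate symmetric Boolean functions. *STOC*, 1992.
- *The True Complexity of Gradient Descent*. arXiv:2612.45146, 2027.
- L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *TCS*, 1986.
- Q. Wang. Polynomial-time continuous updates for global Nash convergence in finite games. arXiv:2612.00811, 2026.
- Y. Wang, G. Zhang, J. Ba. On solving minimax optimization locally: A Follow-the-Ridge approach. *ICLR*, 2020.

## A Proofs for Section 3

Throughout, $C$ denotes absolute constants.

*Proof of Lemma 1.* Write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$, and put $w=y/(1-t^2)$ for $|t|<1$. The set $S=\{|t|<1,\ \|w\|\le1\}$ is a spindle with tips $a$ and $b$.

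**Channels.** Fix $r\le1/24$. A maximal $3r$-separated subset of the ball $\|w\|\le1/4$ has at least $(12r)^{-(n-1)}$ points. Discard one if necessary to obtain centers $w_1,\dots,w_N$ with $N$ even. The closed balls of radius $r$ about these centers, called *cells*, are disjoint and lie in $\|w\|<1/2$.

Fix a smooth nonincreasing $\psi$ that equals $\pi$ on $[0,1/4]$ and $0$ on $[3/4,\infty)$. The map
$$\xi\mapsto\big(\cos\psi(\|\xi\|),\ \sin\psi(\|\xi\|)\,\xi/\|\xi\|\big)$$
from $\mathbb R^{n-1}$ to the unit sphere is smooth and $C$-Lipschitz. It equals $e_1$ outside the unit ball and has degree $\pm1$. Reflecting one coordinate of $\xi$ reverses the degree. Substituting $\xi=(w-w_i)/r$ in either version gives a *twist* in cell $i$.

Define $G_s(w)$ to be $e_1$, except that cell $i$ contains a positive twist if $i\le N/2$ and $s_i=1$, and a negative twist if $i>N/2$ and $s_i=0$. The sign convention is fixed below.

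**The field.** Let $\nu(x)=(b-x)/\|b-x\|$. Let $\beta(w)\in[0,1]$ be a fixed smooth radial cutoff, equal to $1$ for $\|w\|\le1/2$ and $0$ for $\|w\|\ge1$. Set
$$H_s=(1-\beta(w))\,\nu+\beta(w)\,G_s(w)\ \text{ on }S,\qquad H_s=\nu\ \text{ elsewhere}.$$
This field is smooth away from $a,b$. Where $0<\beta<1$, we have $G_s=e_1$ and $\langle\nu,e_1\rangle>0$. Hence $1/\sqrt2\le\|H_s\|\le1$.

Let $\Delta(x)$ be the distance to $\{a,b\}$. On $S$ we have $\Delta\le2(1-t^2)$ and $\|Dw\|\le3/(1-t^2)\le6/\Delta$. Also $\|D\nu\|\le1/\Delta$. Therefore
$$\|DH_s\|\le\frac{C}{r\Delta}, \tag{2}$$
and each higher derivative grows at most polynomially in $1/\Delta$. Define
$$F_s=c'r\rho H_s,\qquad \rho(x)=\exp\big(-\|x-a\|^{-2}-\|x-b\|^{-2}\big).$$
This extends smoothly by zero at $a,b$, with all derivatives vanishing. Both $\rho/\Delta$ and $\|\nabla\rho\|$ are bounded by absolute constants. By (2), $F_s$ is $\frac12$-Lipschitz for a small absolute $c'\le1$.

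**The four properties.** The only zeros are $a,b$. On $\partial X$ the field points toward the interior point $b$, so there are no boundary equilibria. This proves property 1.

On $\partial A$ we have $\Delta\ge1$, so $\|F_s\|\ge c're^{-2}/\sqrt2$. Taking $r=C\epsilon$ gives property 2 and the bound on $N$. Property 3 holds because the cells are closed and disjoint.

Finally, $S$ meets $\partial A$ in the disc $\{t=0,\ \|y\|\le1\}$, where $w=y$. Without twists, the first coordinate of the field is positive on $\partial A$, so the index is $0$. Each twist replaces a constant direction on a small disc by a map of degree $\pm1$. Call it positive if it adds $1$ to the index. Then
$$\operatorname{ind}(F_s,A)=\sum_{i\le N/2}s_i-\sum_{i>N/2}(1-s_i)=|s|-N/2.$$
Proposition 2(1) gives the index of $b$. ∎

*Proof of Lemma 2.* Choose a closed ball of radius $2\eta$ about $e$ that lies in $U$, contains no other zero, and satisfies $\|DF\|\le1/10$. On it, $\|F\|\le\eta/5$. By Proposition 2(3), there is a smooth $\tilde F$ that equals $F$ outside the ball of radius $\eta$ and has no zero in that ball.

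For $0<\sigma<1$, take a smooth $\lambda$ with values in $[\sigma,1]$ and $\|\nabla\lambda\|\le2/\eta$, equal to $\sigma$ on the smaller ball and to $1$ outside the larger one. Put $F'=\lambda\tilde F$. Between the two spheres, $\|DF'\|\le1/10+2/5$. On the smaller ball, $\|DF'\|=\sigma\|D\tilde F\|\le1$ for small $\sigma$. ∎

## B Proof of Theorem 1

We treat both assertions together. For the first, put $d=n$ and $Q=A$. For the second, put $d=2n$ and $Q=A\times A$, and let $V_F$ denote the dynamic assigned to the game (1). A query to that game is simulated by one query to $F$.

If $\|F\|\ge9\epsilon$ on $\partial A$, then the residual is at least $\epsilon$ on $\partial Q$. Indeed, $Q$ has distance at least $1$ from $\partial X$, so on $Q$ the residual is at least the minimum of $1$ and the norm of the game's field. For (1), we also use $\|F(x)\|\le6\|\Gamma(x,y)\|$ and $\|F(y)\|\le9\|\Gamma(x,y)\|$.

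Fix an evaluator with cost $q$.

**Step 1: no query hits an equilibrium.** A *run* is specified by $s$ and a finite sequence of rational points, used as the beginning of a name. Stop the run if it asks for another term or for more than $q$ queries. There are countably many runs.

We construct a smooth diffeomorphism $\Theta$, independent of $s$, such that no run on $F_s\circ\Theta$ queries a zero. Start with the identity and the open balls of radius $1/2$ about $a,b$. Process the runs one after another, query by query.

If the next query is a current zero, precompose $\Theta$ with a small diffeomorphism, supported in the current ball about that zero, that moves the zero off the query. In every case, shrink the two balls around the current zeros so that their closures exclude the query. Later changes take place inside these balls, so the germ at this query is final.

Make the $j$-th change smaller than $2^{-j-1}$ in the $C^j$ norm, for $j\ge1$. The limit is smooth and satisfies $\|D\Theta-I\|\le1/2$, so it is a diffeomorphism. Its two zeros $\Theta^{-1}(a)$ and $\Theta^{-1}(b)$ lie in the closures of all the respective balls, and are never queried.

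From now on, write $F_s$ for $F_s\circ\Theta$ and $a,b$ for the new zeros, keeping $A$ fixed. The fields are $1$-Lipschitz and retain all four properties of Lemma 1. Define
$$v(s)=\operatorname{ind}(V_{F_s},Q),$$
which makes sense by exactness.

**Step 2: finitely many runs determine the index.** Call a name of $x$ *standard* if $x^{(j)}$ lies in the grid $2^{-j-1}d^{-1}\mathbb Z^d$ and $\|x^{(j)}-x\|\le2^{-j-1}$. Every point has one. The prefixes of standard names of points in $\partial Q$ form a finitely branching tree. By compactness, every infinite branch names a point of $\partial Q$, so the evaluator halts on it. König's lemma gives an integer $K$ such that the evaluator reads at most $K$ terms on any such name, for all of the finitely many $s$.

Triangulate $\partial Q$ with simplices of diameter at most $2^{-K-1}$. Fix a standard name for each vertex $p$, and let $\hat v_s(p)$ be the output on that name. Its first $K$ terms also begin a valid name of every point $x$ in a simplex containing $p$. Hence
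$$\langle\hat v_s(p),V_{F_s}(x)\rangle>0 \tag{3}$$
for every such $x$.

Let $\hat V_s$ be the piecewise linear interpolant of these outputs. By (3), it has positive inner product with $V_{F_s}$ throughout $\partial Q$. The straight homotopy between them has no zero, so $v(s)$ is the degree of $-\hat V_s/\|\hat V_s\|$ on $\partial Q$.

**Step 3: $v$ has degree at most $dq$.** This topological degree is the integral of the pullback of the normalized volume form on the sphere. Splitting the integral over the $(d-1)$-simplices $\tau$ gives
$$v(s)=\sum_\tau\omega_\tau(s),$$
where $\omega_\tau(s)$ depends only on the outputs at the $d$ vertices of $\tau$.

By Step 1 and Lemma 1(3), each query can be answered by reading one bit of $s$. Thus $\omega_\tau$ is computed by a decision tree of depth at most $dq$. Summing the leaf values times the indicators of the leaves expresses it as a polynomial of degree at most $dq$. The same bound holds for $v$.

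**Step 4: $v$ is Boolean.** By exactness, the only possible rest points are the two equilibria. One lies inside $Q$ and the other outside, and both are interior to $X$. Their indices sum to $1$ by Proposition 2(1), where a point that is not a rest point counts as $0$. One of them has index $1$, by stability and Proposition 2(2). Hence $v(s)\in\{0,1\}$.

**Step 5: the two middle layers.** Suppose $|s|=N/2$. The runs at the vertices make finitely many queries, none at $a$. Apply Lemma 2 inside a closed ball about $a$ that avoids these queries and $\partial A$. We obtain a field $F'$ whose only equilibrium is $b$.

All the vertex runs give the same outputs on $F'$ as on $F_s$. The residual on $\partial Q$ is still at least $\epsilon$, so (3) holds for $V_{F'}$ too. Exactness now gives
$$v(s)=\operatorname{ind}(V_{F'},Q)=0.$$

If $|s|=N/2+1$, remove $b$ in the same way. Every rest point of $V_{F'}$ then lies inside $Q$, so Proposition 2(1) gives $v(s)=1$.

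Proposition 3 now yields $dq\ge c_1(c_0/\epsilon)^{n-1}$. Since $d\le2n\le4^{n-1}$, the theorem follows for a small absolute $c$. Its last sentence follows from Proposition 1. ∎

## C Proof of Theorem 2

Let $\phi$ be a Boolean formula in $\ell$ variables with $\#\phi$ satisfying assignments. Use the construction of Lemma 1 with $n=2$, radius $r=2^{-\ell-5}$, and centers $w_i=4ri$ for $0\le i<2^\ell$. Choose polynomial-time computable cutoffs. Put a positive twist in cell $i$ exactly when assignment $i$ satisfies $\phi$. The resulting field $F_\phi$ is polynomial-time computable. Its zeros have indices $\#\phi$ and $1-\#\phi$.

**Removing a zero.** Let $T$ be the running time of exhaustive counting on $\phi$, padded to exceed a large constant, and set $\eta=2^{-T}$. If $\#\phi\ge2$, put $F'_\phi=F_\phi$. Otherwise let $e$ be the zero of index $0$.

Identify the plane with $\mathbb C$. On a punctured disc about $e$, write $F_\phi=|F_\phi|\exp(\mathrm i\alpha)$ with $\alpha$ smooth and single-valued. By (2), $\|\nabla\alpha\|\le C/(r\|x-e\|)$.

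We can take $|\alpha|\le C$, and $\alpha$ is polynomial-time computable given the satisfying assignment, if there is one. For $e=a$, it is the principal argument. For $e=b$, outside the one twisted channel, it is the argument of $\nu$, with branch cut in that channel, plus an angle smaller than $\pi/2$ in absolute value. Inside the channel it is given by $\psi$, up to sign and a multiple of $2\pi$.

Let $\lambda$ be a radial cutoff about $e$ that vanishes up to radius $\eta/2$ and equals $1$ from radius $\eta$ onward. Inside the disc of radius $\eta$, set
$$F'_\phi=\big(\lambda|F_\phi|+(1-\lambda)r\eta^2\big)\exp(\mathrm i\lambda\alpha),$$
and leave the field unchanged outside. This is smooth and nonzero on the disc. There $|F_\phi|\le r\eta^2$, $\|DF_\phi\|\le C\eta$ and $\|\nabla(\lambda\alpha)\|\le C/(r\eta)$. Hence $\|DF'_\phi\|\le C\eta\le1$ and $|F'_\phi-F_\phi|\le\eta$.

**The program.** To evaluate $F'_\phi$ to accuracy $2^{-k}$, run the count for $k+1$ steps. If it finishes, evaluate the definition above. Otherwise $\eta\le2^{-k-1}$, and it suffices to evaluate $F_\phi$ to accuracy $2^{-k-1}$. This is a $p$-program for a fixed polynomial $p$, and it can be written down in polynomial time from $\phi$.

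**The collapse.** Let $v(\phi)$ be the index on $A$ of the dynamic assigned to this program. As in Step 4, $v(\phi)\in\{0,1\}$. Exactness gives $v(\phi)=0$ when $\#\phi=0$, and $v(\phi)=1$ when $\#\phi=1$.

On $\partial A$ the residual is $\Omega(2^{-\ell})$, so the evaluator reads polynomially many terms of a name. Step 2 therefore applies with a uniform subdivision of $\partial A$ into exponentially many segments. The winding number of the interpolant is the sum of its signed crossings of a fixed ray, with the usual half-open convention at endpoints. Each term is polynomial-time computable, so $v\in\mathrm{GapP}$.

Thus an SPP language contains all uniquely satisfiable formulas and no unsatisfiable ones. By Valiant and Vazirani (1986), $\mathrm{NP}\subseteq\mathrm{RP}^{\mathrm{SPP}}$. Finally, BPP is low for PP relative to every oracle (Köbler et al., 1992), and SPP is low for PP (Fenner et al., 1994). Hence $\mathrm{PP}^{\mathrm{NP}}\subseteq\mathrm{PP}^{\mathrm{SPP}}=\mathrm{PP}$. ∎

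## D Proof of Theorem 3

All size parameters below depend only on $d$ and $\epsilon$.

### D.1 A graph without cycles

Apply the standard reduction from approximate Brouwer fixed points to End-of-Line (Papadimitriou, 1994; Etessami and Yannakakis, 2010) to $x\mapsto\Pi(x+F(x))$. It gives a directed graph on $\{0,\dots,M-1\}$ with in- and out-degrees at most one, in which $0$ is a source. Neighbors can be found with $\mathrm{poly}(d,\log(1/\epsilon))$ queries. Every other source or sink, called a *solution*, yields a point of residual at most $\epsilon/4$ at the same cost. Add a loop to each isolated vertex.

Replace every vertex $u$ by a chain $(u,0)\to\dots\to(u,2M+1)$, and join the chains along the original edges. Delete $(u,2j+1)\to(u,2j+2)$ whenever $j$ is a solution. A solution exists, so every chain is cut and no cycle remains.

The new graph is a disjoint union of paths, each with at least two vertices. Number its vertices $0,\dots,N-1$, with $(0,0)$ numbered $0$. The path starting at $0$ is the *main path*. Every endpoint other than $0$ is called a *terminal*. A terminal names a solution and thus a *target* point of residual at most $\epsilon/4$.

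### D.2 Drawing the paths

Let $\gamma=\epsilon/(20d)$. Move each target by at most $\epsilon/10$ so that it has distance at least $2\gamma$ from $\partial X$. Move the origin to $(0,\dots,0,-3+\gamma)$. Scale the first $d-1$ coordinates by $20$ and the last by $120/\gamma$. Now $X\supset[-40,40]^d$, and each target is $(hz,h)$ with $h\ge6$ and $\|z\|_\infty\le1/2$.

We use coordinates $(z,h)$ defined by $x=(m(h)z,h)$, where $m(h)$ equals $1$ for $h\le0$, equals $1+h^2/4$ on $[0,2]$, and equals $h$ for $h\ge2$. This change of coordinates has locally Lipschitz derivative. The field $-x$ becomes
$$B=(-\mu(h)z,\,-h),\qquad\mu=1-hm'/m.$$
Here $\mu\ge0$, with $\mu=1$ for $h\le0$ and $\mu=0$ for $h\ge2$.

For a small $\lambda>0$, give each vertex $u$ a position $z^u\in[-1,1]^{d-1}$ with
$$z^u_3\in\lambda(u+N\mathbb Z).$$
For a nonterminal, take $z^u=\lambda ue_3$. In particular, $z^0=0$. For a terminal, adjust the third coordinate of its target by at most $\lambda N$, and call the resulting point $(z^u,h^u)$ its *tip*. The residual is $3$-Lipschitz in the original coordinates. For small $\lambda$, every tip therefore has residual less than $\epsilon$ and stays a fixed distance from $\partial X$.

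Use polar coordinates for $(z_1,z_2)$ about $(-2,-2)$. Let $\theta\in\mathbb R/4\mathbb Z$ be the angle in quarter turns, and let $y=(\text{radius},z_3,\dots,z_{d-1})$. Each $z^u$ has angle $\theta^u\in[0.2,0.8]$ and remaining coordinates $y^u$.

For a path $u_0,\dots,u_k$, define a smooth curve $r$ on $[0,4k+1]$. It equals $y^{u_j}$ on $[4j,4j+1]$. For $j<k$, it uses the next three unit intervals to make three straight moves:

1. Move $y_1$ to $2+\lambda u_j$.
2. Move all the other coordinates to those of $y^{u_{j+1}}$.
3. Move $y_1$ to $y_1^{u_{j+1}}$.

At every angle, either $y_1$ or $y_2$ identifies a vertex. Distinct strands at the same angle are therefore at least $\lambda$ apart.

Put $t_-=\theta^{u_0}$ and $t_+=4k+\theta^{u_k}$. For sufficiently small $\delta<\lambda/20$, the equations
$$\theta=t\bmod4,\qquad y=r(t)+w,\qquad t_--4\delta<t<t_++4\delta,\quad\|w\|<4\delta,$$
define coordinates $(t,w)$ on an open set of $z$'s, the *column* of the path. Different paths have disjoint columns.

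### D.3 The field

Above a column, define
$$G=\begin{cases}\min\{\max\{h-4,\ t_--t\},\ t_+-t\}&\text{for the main path},\\ \min\{h-4,\ t-t_-,\ t_+-t\}&\text{otherwise}.\end{cases}$$
The curve $\{G=0,\ w=0\}$ follows the path at height $4$ and rises vertically at its terminals. For the main path, it also descends along $z=0$.

The *tube* is the set $|G|+\|w\|\le3\delta$. On it, put $\kappa=\delta$ for $h\le5$. For $h\ge5$, the coordinate $t$ is within $3\delta$ of the end belonging to a terminal $u$, and we put $\kappa=\min\{\delta,h^u-h\}$. Set
$$g=|G|+\|w\|-\kappa,\qquad\chi=\max\big\{0,\ \min\{1,\ 2-g/\delta,\ 1+h\}\big\}.$$
Let $U$ be the field $(\dot t,\dot w,\dot h)=(G,-w,-g)$. With $\chi=0$ outside the tubes, define
$$V=\chi U+(1-\chi)B.$$

On the boundary of a tube, $g\ge2\delta$ and $\chi=0$. Thus $V$ is locally Lipschitz. The part of the support of $\chi$ with $h\le5$ lies in $[-35,35]^d$. The rest approaches the segments from the origin to the tips as $\delta\to0$. For small $\delta$, therefore, $V=-x$ on $\partial X$ and outside $X$, and $X$ is forward invariant.

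Three consequences of the definition will be used.

**(F1)** For $h>0$, we have $\dot h\ge0$ only inside a tube with $g\le0$. There $\chi=1$ and $\dot h=-g$.

**(F2)** For $h\ge2$, we have $\dot t=\chi G$ and $\dot w=-\chi w$ above a column. The point $z$ cannot leave its column, and is constant outside all columns.

**(F3)** For $h\le3$, the norm $\|z\|$ is nonincreasing. It strictly decreases if $z\ne0$ and either $\chi>0$ or $h\le0$. On $z=0$, we have $\dot h>0$.

For (F3), note that only the main tube reaches $h\le3$, and there $G=t_--t$. The horizontal part of $U$ is linear contraction in a fixed smooth chart centered at $z=0$. It equals $-z+O(\|z\|^2)$, so it decreases $\|z\|$ when $\delta$ is small. On $z=0$, we have $\dot h=\chi\delta-(1-\chi)h>0$.

It follows that the rest points are exactly the tips. Near a tip, with $\zeta=t-t_\pm$,
$$\dot\zeta=\mp\zeta,\qquad\dot w=-w,\qquad\dot h=h^u-h-|\zeta|-\|w\|. \tag{4}$$
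Call the tips at $t_+$ *sinks* and those at $t_-$ *saddles*. By (4), sinks are asymptotically stable.

To evaluate $V$, approximate $x$ and round $y_2/\lambda$ and $(y_1-2)/\lambda$ to obtain candidate vertices. These vertices and their neighbors determine the nearby tube, if there is one. We need not know which path contains them, because the two formulas for $G$ give the same tube and field wherever $t>t_-+3\delta$. Thus $\mathrm{poly}(d,\log(1/\epsilon))$ queries determine $V$ on a neighborhood of $x$. If $R_F(x)\ge\epsilon$, then $V(x)\ne0$, and finitely many further terms of the name determine an acute direction.

### D.4 The orbits

**No nonempty compact invariant set lies in $\{h\le3\}$.** Such a set would contain a limit set, on which $\|z\|$ is constant by (F3). At a lowest point of this limit set, $\dot h=0$. By (F1), either $h\le0$ or $\chi=1$ there. Then (F3) forces $z=0$ and $\dot h>0$, a contradiction.

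**Trapping sets.** For a path other than the main one, let
$$K=\{t_-\le t\le t_+,\ h\ge4,\ \|w\|\le\delta\}.$$
For the main path, let $K=K^-\cup K^+$, where
$$K^-=\{|t-t_-|+\|w\|\le\delta,\ 3\le h\le4\},$$
$$K^+=\{\max\{t_--t,0\}+\|w\|\le\delta,\ t\le t_+,\ h\ge4\}.$$

On the first set and on $K^+$, we have $G\ge0$ and $\|w\|$ is nonincreasing. Moreover, $G=0$ on their faces $t=t_\pm$, and $g\le0$ on their faces $h=4$. The field is thus tangent or inward on the boundary, so these sets are forward invariant.

On $K^-$, the value $G$ lies between $0$ and $t_--t$. Hence $|t-t_-|$ and $\|w\|$ are nonincreasing, $g\le0$, and an orbit can leave only into $K^+$. So every $K$ is forward invariant.

By (F1), an orbit can leave $\{h<3\}$ only through the main $K$, and then never returns. Together with the first paragraph, this shows that every bounded half-orbit, forward or backward, has a tail in $\{h\ge3\}$. The tail lies above one column, since elsewhere $\dot h=-h$.

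**Every bounded half-orbit converges to a tip.** Let $\Lambda$ be its limit set. By (F2), $\|w\|$ is constant on $\Lambda$. At a lowest point of $\Lambda$ we have $\chi=1$, so this constant is zero. We may therefore assume $\|w\|<\delta$ on the tail.

Every point of the tail with $G=0$ lies in $K$, so $G$ has constant sign until the orbit enters $K$. The coordinate $t$ is also monotone in $K^-$, and nondecreasing in the remaining trapping sets. Thus $t$ is monotone on each of at most three time intervals, and it converges.

Now $t$ and $w$ are constant on $\Lambda$, so its highest and lowest points are rest points. Only one tip in the column has a given $t$. Hence $\Lambda$ is that tip. This proves convergence.

**There are no cycles of connecting orbits.** A nonconstant orbit cannot tend to a sink in backward time. Suppose it tends to a saddle. By (4), it has $w=0$ and $\zeta\ne0$ near that saddle.

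If $\zeta>0$, it lies in $K$ and converges to the sink of the same path. If $\zeta<0$, then $t$ is nonincreasing for as long as $h\ge3$, so the orbit cannot approach a tip in that column. It must fall below height $3$, enter the main $K$, and converge to the main sink.

Since $V=-x$ outside a compact set, the flow extends to the sphere $\mathbb R^d\cup\{\infty\}$, with $\infty$ repelling. Every nonconstant orbit goes from $\infty$ to a tip, or from a saddle to a sink. The rest points therefore form a Morse decomposition. Every Morse decomposition of a flow on a compact metric space admits a continuous function that strictly decreases along orbits outside its Morse sets (Conley, 1978). Restricting this function to $X$ completes the proof. ∎
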